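# Coherence in Networks That Are Not Tightly Connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is coherent when its transfer matrix is close, in spectral norm, to a rank-one matrix that gives all nodes the same response. Min, Pates and Mallada showed that large algebraic connectivity produces coherence, and asked whether it is also necessary. We show that it is not, and we identify what takes its place. For every connected undirected weighted graph and a prescribed strictly proper, output strictly passive response, we determine the least incoherence that can be reached by choosing the node dynamics, up to constant factors independent of the graph. We do so in two settings. The first has scalar nodes with positive high-frequency gain and no zeros on the positive real axis, under positive real coupling. The second has arbitrary multichannel nodes, under static coupling. Each answer is given by a one-parameter deformation of the algebraic connectivity and is attained by a design computed from a linear matrix inequality. On a complete binary tree with $n$ nodes, the threshold for the coupling gain falls from $n$ for identical nodes to $\log^2 n$ and $\log n$, respectively. In the first setting we also show when connectivity is needed. If the nodes are individually stable, or if the coherent response is their harmonic mean, then coherence forces large algebraic connectivity once a vanishing fraction of the nodes is eliminated by Kron reduction.

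## I. Introduction

Networks of very different devices often respond to a disturbance as if they were a single system. This phenomenon, called coherence, appears in vehicle formations [3], in aggregate models of power grids [4], and in distributed algorithms based on blended dynamics [5]. It is usually explained by the strength of the interconnection, as measured by the eigenvalues of the graph Laplacian.

Min, Pates and Mallada [1], [2] made this explanation precise for heterogeneous linear networks. For nodes $g_i(s)$, coupling dynamics $f(s)$ and Laplacian $L$, they proved that the transfer matrix approaches $\frac1n\bar g(s)\mathbf 1\mathbf 1^T$ as $|f(s)|\lambda_2(L)$ grows. Here $\bar g$ is the harmonic mean of the $g_i$. They left open whether this condition is necessary [1, Sec. III].

If all $|g_i^{-1}(s)|$ are bounded by a fixed $M$, the answer is easily yes, because the second largest singular value of the transfer matrix is at least $1/(M+|f(s)|\lambda_2(L))$. The real question arises when the local dynamics may be as strong as the coupling. It is then a design problem: *given the graph and its weights, how coherent can the network be made by choosing its nodes?*

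We answer this question for all connected undirected weighted graphs. The desired coherent response $g$ is fixed, strictly proper and output strictly passive.

- For positive real coupling and scalar nodes with positive high-frequency gain and no zeros on the positive real axis, we find the least incoherence of a stable network up to constant factors (Theorem 1). The nodes may be unstable and of any order, but one tuned gain per node is enough.
- For static coupling and arbitrary nodes with any number of channels, we again find the least incoherence up to constant factors (Theorem 2). A different graph invariant governs this case.
- In the setting of Theorem 1, tight connectivity of all but a vanishing fraction of the nodes is necessary and sufficient for coherence to be attainable with individually stable nodes, or with $\bar g=g$ (Theorem 3).
- On graphs of bounded degree with equal edge weights, the first two answers are determined by the metric of the graph (Theorem 4). The required gain can be exponentially smaller than $\lambda_2(L)$ suggests.

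The closest earlier work optimizes edges. Fiedler's absolute algebraic connectivity [6] is dual to a maximum variance embedding of the graph [7]. Olesker-Taylor and Zanetti [8] showed that every connected graph carries a reversible Markov chain with stationary law $\epsilon$-close to uniform and spectral gap of order at least $\epsilon/\mathrm{diam}^2$. We borrow their idea of placing a small extra mass on bottlenecks. Jung, Shah and Shin [9] used auxiliary states to average in time proportional to the diameter. Benefits of node heterogeneity for the stability of synchronization are studied in [10], [11].

Here the edges cannot be changed, and we seek matching upper and lower bounds on each graph, over node dynamics of any order. To our knowledge, no such bounds were known. We use the classical ground-state transformation, commutator estimates in the spirit of Connes' spectral distance [12], and stereographic projection, which is familiar from eigenvalue bounds for planar graphs [13].

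Section II sets up the problem. Sections III and IV treat scalar and arbitrary nodes. Section V shows when connectivity is necessary, Section VI computes coupling thresholds, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda_i(H)$ is the $i$th smallest eigenvalue of a symmetric matrix $H$. We write $e=\mathbf 1/\sqrt n$, $J=ee^T$ and $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. A *configuration* $\phi=(\phi_1,\dots,\phi_n)$ is a list of points in some Euclidean space. Its mean is $\bar\phi$ and its variance is $\operatorname{Var}\phi=\frac1n\sum_i\|\phi_i-\bar\phi\|^2$. The diagonal matrix of its $l$th coordinates is $\Phi_l$, or simply $\Phi$ when $\phi\in\mathbb R^n$.

## II. Problem Setup

Let $L$ be the Laplacian of a connected graph on $n\ge2$ nodes with weights $w_{ij}=w_{ji}\ge0$. All transfer functions are real rational. With $G=\operatorname{diag}\{g_i\}$, the network of [1] has transfer matrix

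$$T=(I+GfL)^{-1}G=(G^{-1}+fL)^{-1}.\tag{1}$$

We call the network *stable* if $T$ is bounded on $\mathbb C_+$. Its *incoherence*, for a target $g$ and a set of frequencies $S$, is $\sup_{s\in S}\|T(s)-g(s)J\|$.

**Assumption 1.** There are $b_0,b_1>0$ such that:

1. $g$ is nonzero and strictly proper, and $\operatorname{Re}g^{-1}\ge b_0$ on $\mathbb C_+$.
2. $f$ is nonzero, proper and positive real.
3. $S\subset\mathbb C_+$ contains a real point $\sigma$, and $|g^{-1}(s)+\mu f(s)|\ge b_1\mu$ for all $s\in S$ and $\mu\ge0$.

The last inequality holds for $f=1$ and $S=\mathbb C_+$, in which case the incoherence is an $\mathcal H_\infty$ norm. Since $|g^{-1}+\mu f|\ge b_0$, it also holds whenever $g^{-1}$ and $f^{-1}$ are bounded on $S$. This covers swing dynamics with $f=1/s$ on any bounded frequency range.

Assumption 1 is in force throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $g$, $f$ and $S$.

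### A. Motivating Example: Two Stars

Close a local feedback loop around each of $n$ copies of $g$:

$$g_i=\frac{g}{1+d_ifg},\qquad T=(g^{-1}I+fH)^{-1},\qquad H=L+\operatorname{diag}\{d_i\}.\tag{2}$$

Suppose that $H\succeq0$ and $Hx=0$ for some $x\neq0$. The orthogonal projections onto $x$ and onto a unit vector $u$ differ in norm by at most $\|x-u\|$. Diagonalizing $H$ therefore shows that the network is stable and that

$$\sup_{S}\|T-gJ\|\le\frac{\|x-e\|}{b_0}+\frac1{\max\{b_0,\,b_1\lambda_2(H)\}}.\tag{3}$$

Identical nodes correspond to $H=L$ and $x=e$. Moving $x$ slightly away from $e$ can increase $\lambda_2(H)$ enormously.

Take $f=1$ and $g=1/(s+1)$. Join the centers of two stars with $N$ leaves each, and give every edge weight $k\ge1$. Then $\lambda_2(L)\le4k/n$. Put $\epsilon=k^{-1/3}$ and $h=\epsilon\sqrt N$, and assume $h\ge1$. Choose $d_i=k(h-1)$ at the leaves and $d_i=kN(1/h-1)$ at the centers.

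The vector $x$ with entries $1/\sqrt n$ at the leaves and $h/\sqrt n$ at the centers satisfies $Hx=0$ and $\|x-e\|\le\epsilon$. By symmetry, $H$ splits into the blocks

$$khI,\qquad k\begin{bmatrix}h&-\sqrt N\\-\sqrt N&N/h\end{bmatrix},\qquad k\begin{bmatrix}h&-\sqrt N\\-\sqrt N&N/h+2\end{bmatrix}.$$

The second block has eigenvalues $0$ and $k(h+N/h)$. Those of the third are at least its determinant divided by its trace, which is at least $k\epsilon^2/2$. By (3),

$$\|T-gJ\|_{\mathcal H_\infty}\le3k^{-1/3}.$$

With $k=\log n$, the network becomes coherent while $\lambda_2(L)\to0$.

### B. The Goal of This Work

We want to know how far this effect can be pushed on a given graph.

**Definition 1.** A scalar node is *regular* if it is proper, has no zero in $(0,\infty)$, and is positive for large real $s$. We let $\mathcal I_{\rm reg}(L)$ be the infimum of the incoherence over all regular nodes that give a stable network.

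Every minimum-phase node with positive high-frequency gain is regular, whatever its order and poles. The nodes in (2) are regular. In Section IV we drop this restriction.

For $x\in\mathbb R^n$ and a configuration $\psi$, define two energies:

$$\mathcal E(x,\psi)=\sum_{i<j}w_{ij}x_ix_j\|\psi_i-\psi_j\|^2,\qquad 
\mathcal F(x,\psi)=\sum_i\Big\|\sum_jw_{ij}x_j(\psi_i-\psi_j)\Big\|^2 .$$

**Definition 2.** For $0\le\epsilon\le1$, let $\mathcal C_\epsilon$ be the set of configurations with $\operatorname{Var}\psi=1$ and $\epsilon\max_i\|\psi_i\|\le1$. Set

$$\alpha_\epsilon(L)=\inf_{\psi\in\mathcal C_\epsilon}\ \max_{\|x-e\|\le\epsilon}\mathcal E(x,\psi),\qquad
\beta_\epsilon(L)=\inf_{\psi\in\mathcal C_\epsilon}\ \max_{\|x-e\|\le\epsilon}\mathcal F(x,\psi)^{1/2}.$$

Both quantities scale linearly with $L$ and are nondecreasing in $\epsilon$. At $\epsilon=0$ both equal $\lambda_2(L)$. We will show that the least incoherence, for regular and for arbitrary nodes respectively, has the order of

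$$\rho_\alpha(L)=\min\Big\{1,\inf_{0<\epsilon\le1}\Big(\epsilon+\frac1{\alpha_\epsilon}\Big)\Big\},\qquad
\rho_\beta(L)=\min\Big\{1,\inf_{0<\epsilon\le1}\Big(\epsilon+\frac1{\beta_\epsilon}\Big)\Big\}.$$

### C. Preliminaries

*1) Ground-state identity.* Let $H-L$ be real diagonal and $Hx=0$. Then, for $\phi\in\mathbb R^n$,

$$(\Phi x)^TH(\Phi x)=-\tfrac12\sum_{i,j}H_{ij}x_ix_j(\phi_i-\phi_j)^2=\mathcal E(x,\phi).\tag{4}$$

*2) Commutators.* Each $[L,\Phi_l]=L\Phi_l-\Phi_lL$ is skew-symmetric. Stack these matrices in a column and call the result $\nabla_\phi$. Then $\mathcal F(x,\phi)=\|\nabla_\phi x\|^2$. Testing with $x=e$ and with $x=e\pm\epsilon z$ for unit vectors $z$ gives

$$\max_{\|x-e\|\le\epsilon}\|\nabla_\phi x\|\ge\max\{\|\nabla_\phi e\|,\ \epsilon\|\nabla_\phi\|\}.\tag{5}$$

*3) Stability and positivity.* Put $\tau=f(\sigma)g(\sigma)$, which is positive by Assumption 1.

**Lemma 1.** Suppose that regular nodes give a stable network with incoherence $\eta$. Let $\delta=\eta/g(\sigma)$, $D=\operatorname{diag}\{g(\sigma)g_i^{-1}(\sigma)\}$ and $M=D+\tau L$. Then $M\succ0$ and $\|M^{-1}-J\|\le\delta$.

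*Proof.* On $(0,\infty)$, the matrix $G^{-1}(s)+f(s)L$ is real, symmetric and continuous. It is nonsingular because $T$ has no pole there. It is positive definite for large $s$, and hence at $\sigma$. Finally, $M^{-1}=T(\sigma)/g(\sigma)$. ∎

## III. Coherence with Regular Nodes

Definition 2 allows a different $x$ for each configuration, and it only tests bounded configurations. A design needs a single choice that works against all configurations. The next lemma provides one, at the cost of an absolute constant.

For a matrix $X$, let $\mathcal E(X,\phi)$ and $\mathcal F(X,\phi)$ be the sums of the energies of its columns. If $X$ has rows $\xi_i^T$ and $\phi\in\mathbb R^n$, then

$$\mathcal E(X,\phi)=\sum_{i<j}w_{ij}\langle\xi_i,\xi_j\rangle(\phi_i-\phi_j)^2,\qquad
\mathcal F(X,\phi)=\sum_i\Big\|\sum_jw_{ij}(\phi_i-\phi_j)\xi_j\Big\|^2.$$

**Lemma 2.** Let $0<\epsilon\le1/10$, and let $(\mathcal Q,q)$ be either $(\mathcal E,\alpha_\epsilon)$ or $(\mathcal F,\beta_\epsilon^2)$. There are a matrix $X\in\mathbb R^{n\times n}$ with nonzero rows $\xi_i^T$ and a unit vector $\nu$ such that $\|X-e\nu^T\|_F\le6\epsilon$ and

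$$\mathcal Q(X,\phi)\ge\frac q{100}\,\min_{t\in\mathbb R}\sum_i\|\xi_i\|^2(\phi_i-t)^2\qquad\text{for all }\phi\in\mathbb R^n.\tag{6}$$

*Proof.* Put $\gamma=q/25>0$. The energy $\mathcal Q(X,\phi)$ depends only on $Y=XX^T$ and the Gram matrix $Z=(\langle\phi_i,\phi_j\rangle)$, and it is linear in each. So is

$$\mathcal P(Y,Z)=\mathcal Q(X,\phi)+\frac\gamma n\sum_{i,j}Y_{ij}Z_{ij}-\frac{3\gamma}4\sum_iY_{ii}Z_{ii}.$$

The middle term is nonnegative for $Y,Z\succeq0$. Define

$$\mathcal Y=\big\{Y\succeq0:\ \operatorname{tr}Y-2\sqrt{e^TYe}+1\le36\epsilon^2\big\}.$$

For any factorization $Y=XX^T$, the left side of this constraint equals $\min_{\|\nu\|=1}\|X-e\nu^T\|_F^2$. The set $\mathcal Y$ is convex and compact, and it contains positive definite matrices.

We claim that for every nonzero $Z\succeq0$, some $Y\in\mathcal Y$ has $\mathcal P(Y,Z)>0$. Let $\phi$ have Gram matrix $Z$, let $U=\{i:\phi_i\ne0\}$, and put $\mu=9\epsilon^2$.

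*Case 1: $|U|\le\mu n$.* For $0<t\le1$, let $x_i=t/\sqrt n$ on $U$ and $x_i=1/\sqrt n$ elsewhere. Then $Y=xx^T\in\mathcal Y$, and the negative term of $\mathcal P$ is $O(t^2)$. Since the graph is connected, some edge leaves $U$. Hence $\mathcal E(x,\phi)$ is at least a positive multiple of $t$, and $\mathcal F(x,\phi)$ has a positive limit as $t\to0$. A small $t$ proves the claim.

In the remaining cases $|U|>\mu n$. We can then rescale $\phi$, which does not affect the claim, so that

$$a_i=\frac1{1+\|\phi_i\|^2}\quad\text{satisfies}\quad\frac1n\sum_i(1-a_i)=\mu .$$

Let $A=\operatorname{diag}\{a_i\}$, and let $\psi_i=(a_i\phi_i,\,1-a_i)$ be the stereographic image of $\phi_i$. Direct computation gives

$$\|\psi_i\|^2=1-a_i=a_i\|\phi_i\|^2\le1,\qquad\|\psi_i-\psi_j\|^2=a_ia_j\|\phi_i-\phi_j\|^2.\tag{7}$$

Whenever $\|x-e\|\le\epsilon$, the triangle inequality and $\sqrt\mu=3\epsilon$ give

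$$\|Ax-e\|\le4\epsilon,\qquad\sum_i(a_ix_i)^2\|\phi_i\|^2\le\sum_i(1-a_i)x_i^2\le16\epsilon^2.\tag{8}$$

*Case 2: $\operatorname{Var}\psi<\epsilon^2$.* Take $X=Ae$. Then $Y\in\mathcal Y$, $\mathcal Q(X,\phi)\ge0$ and $\sum_iY_{ii}Z_{ii}\le\mu$. The last coordinate of $\bar\psi$ is $\mu$, and $\|\bar\psi\|^2=\mu-\operatorname{Var}\psi$. Therefore

$$\frac1n\sum_{i,j}Y_{ij}Z_{ij}=\Big\|\frac1n\sum_ia_i\phi_i\Big\|^2=\mu-\operatorname{Var}\psi-\mu^2>\Big(1-\frac19-\frac9{100}\Big)\mu>\frac34\mu,$$

and $\mathcal P>0$.

*Case 3: $\operatorname{Var}\psi\ge\epsilon^2$.* Now $\psi/\sqrt{\operatorname{Var}\psi}\in\mathcal C_\epsilon$. Hence some $x$ with $\|x-e\|\le\epsilon$ has $\mathcal Q(x,\psi)\ge q\epsilon^2$.

If $\mathcal Q=\mathcal E$, take $X=Ax$. By (7), $\mathcal E(X,\phi)=\mathcal E(x,\psi)$.

If $\mathcal Q=\mathcal F$, put $p_i=(\phi_i,-1)$ and let $u_i=\sqrt{a_i}\,p_i$, a unit vector. We have $\psi_i-\psi_j=a_ip_i-a_jp_j$ and $a_i-a_j=-a_ia_j\langle\phi_i+\phi_j,\phi_i-\phi_j\rangle$. Thus

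$$\psi_i-\psi_j=(I-u_iu_i^T)\,a_j(p_i-p_j)-\sqrt{a_i}\,a_j\langle\phi_j,\phi_i-\phi_j\rangle\,u_i .$$

Multiply by $w_{ij}x_j$ and sum over $j$. The two resulting vectors are orthogonal, so

$$\mathcal F(x,\psi)\le\mathcal F(Ax,\phi)+\Big\|\sum_lA^{1/2}[L,\Phi_l]\,\Phi_lAx\Big\|^2 .$$

By skew-symmetry, the row of blocks $A^{1/2}[L,\Phi_l]$ is the transpose of $-\nabla_\phi A^{1/2}$. By (8), $\sum_l\|\Phi_lAx\|^2\le16\epsilon^2$. The last term above is therefore at most $16\epsilon^2\|\nabla_\phi A^{1/2}z\|^2$ for some unit vector $z$. Take $X=[\,Ax,\ 4\epsilon A^{1/2}z\,]$, so that $\mathcal F(X,\phi)\ge\mathcal F(x,\psi)$.

For either energy, (7) and (8) give $Y\in\mathcal Y$ and $\sum_iY_{ii}Z_{ii}\le32\epsilon^2$. Hence $\mathcal P\ge(q-24\gamma)\epsilon^2>0$. This proves the claim.

Apply the minimax theorem to the bilinear function $\mathcal P$ on the compact convex sets $\mathcal Y$ and $\{Z\succeq0:\operatorname{tr}Z=1\}$. It gives a single $Y\in\mathcal Y$ with $\min_Z\mathcal P(Y,Z)>0$. After a small perturbation within $\mathcal Y$, we may assume $Y\succ0$. Write $Y=XX^T$ with $X$ square.

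For $\phi\in\mathbb R^n$, put $v_i=\|\xi_i\|\phi_i$. Then $\mathcal P(Y,\phi\phi^T)\ge0$ reads

$$\mathcal Q(X,\phi)\ge\gamma\Big(\frac34\|v\|^2-v^T\Gamma v\Big),\qquad \Gamma_{ij}=\frac{\langle\xi_i,\xi_j\rangle}{n\|\xi_i\|\|\xi_j\|}.$$

The matrix $\Gamma$ is positive semidefinite with trace one, so its second largest eigenvalue is at most $1/2$. Hence $\mathcal Q(X,\phi)\ge\frac\gamma4\|v\|^2$ for all $\phi$ in some hyperplane through the origin. This hyperplane does not contain $\mathbf 1$, because $\mathcal Q(X,\mathbf 1)=0$. Every $\phi$ can therefore be moved into it by subtracting a constant, which leaves $\mathcal Q$ unchanged. This gives (6). ∎

**Theorem 1.** Under Assumption 1, every connected undirected weighted graph satisfies

$$c\,\rho_\alpha(L)\le\mathcal I_{\rm reg}(L)\le C\,\rho_\alpha(L).$$

The upper bound is attained by nodes of the form (2).

*Proof.* *Upper bound.* Identical nodes have incoherence at most $1/b_0$, so it suffices to consider $\epsilon\le1/10$. Apply Lemma 2 to $\mathcal E$, and set

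$$x_i=\|\xi_i\|,\qquad d_i=-(Lx)_i/x_i .$$

Then $Hx=0$, $\|x-e\|\le6\epsilon$ and $\mathcal E(x,\phi)\ge\mathcal E(X,\phi)$. By (4) and (6), $H\succeq0$ and $\lambda_2(H)\ge\alpha_\epsilon/100$. By (3), the incoherence is at most $6\epsilon/b_0+100/(b_1\alpha_\epsilon)$.

*Lower bound.* Take any stable network of regular nodes, with $M$ and $\delta$ as in Lemma 1. We show that $\rho_\alpha\le8(1+\tau)\delta$. We may assume $\delta\le1/8$.

The largest eigenvalue of $M^{-1}$ is at least $1-\delta$, and the others lie in $(0,\delta]$. Hence $\lambda_2(M)-\lambda_1(M)\ge1/(2\delta)$. Let $x$ be a unit eigenvector for $\lambda_1(M)$ with $e^Tx\ge0$. Applying $I-J$ to $M^{-1}x$ gives $\|(I-J)x\|\le\delta/(1-\delta)$, so $\|x-e\|\le2\delta$.

Let $\epsilon=8\delta$, $\psi\in\mathcal C_\epsilon$ and $\psi_*=\sum_ix_i^2\psi_i$. Apply (4) with $H=(M-\lambda_1(M)I)/\tau$ to each coordinate of $\psi$. This gives

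$$\tau\,\mathcal E(x,\psi)\ge\frac1{2\delta}\sum_ix_i^2\|\psi_i-\psi_*\|^2 .$$

Since $\|\psi_i-\psi_*\|\le2/\epsilon$, the square root of the sum is at least $\sqrt{\operatorname{Var}\psi}-2\|x-e\|/\epsilon\ge1/2$. Thus $\alpha_{8\delta}\ge1/(8\tau\delta)$, as required. ∎

**Remark 1.** The design is computable. For fixed $\epsilon$ and $\gamma$, the condition that $\mathcal P(Y,\phi\phi^T)\ge0$ for all $\phi$ is a linear matrix inequality in $Y$. The proof shows that it has a positive definite solution in $\mathcal Y$ whenever $0<\gamma\le q/25$. Any such solution gives (6) with $\gamma/4$ in place of $q/100$.

**Remark 2.** The spectral norm allows a small fraction of the nodes to respond very differently from the rest, as the two centers do in Section II-A. The design depends on this. If $\sqrt n\,x_i\in[\frac12,2]$ for every $i$, then (4) gives $\lambda_2(H)\le16\lambda_2(L)$. We also place no bound on the local gains $d_i$.

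## IV. Coherence with Arbitrary Nodes

We now let each node be any proper $m\times m$ transfer matrix $G_i(s)$, with all $m$ channels coupled through the same graph. In (1), $G$ is then block diagonal and $L$ becomes $L\otimes I_m$. The target is $gJ\otimes P$, where $P$ is a real matrix of norm one that selects the channels carrying the coherent response.

For $f=1$, define

$$\mathcal I_{\rm all}(L)=\inf\|T-gJ\otimes P\|_{\mathcal H_\infty},$$

with the infimum over $m$, $P$ and all nodes that give a stable network. The norm includes every channel, so a node cannot gain by sending large auxiliary signals.

The design turns diffusive coupling into a damped wave equation. It uses the following estimate, proved in Appendix A.

**Lemma 3.** Let $B$ be a real square matrix, $\Pi$ a real orthogonal projection, and $\xi\ne0$ a real vector with $B\xi=\Pi\xi=0$. Suppose that $t,\kappa>0$ satisfy

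$$\|Bv\|^2+t\kappa\|\Pi v\|^2\ge\kappa^2\|v\|^2\qquad\text{for all }v\perp\xi.\tag{9}$$

Put

$$W=\begin{bmatrix}t\Pi&B^T\\-B&\kappa I\end{bmatrix},\qquad\zeta=\frac1{\|\xi\|}\begin{bmatrix}\xi\\0\end{bmatrix}.$$

Then $\|(zI+W)^{-1}-z^{-1}\zeta\zeta^T\|\le10/\kappa$ for all $z\in\mathbb C_+$.

**Theorem 2.** Let $f=1$ and let $g$ satisfy Assumption 1. Every connected undirected weighted graph satisfies

$$c\,\rho_\beta(L)\le\mathcal I_{\rm all}(L)\le C\,\rho_\beta(L).$$

The upper bound is attained with $P$ of rank one and strictly proper nodes with $m=2n$ channels. Each node is a static interconnection of copies of $g$.

*Proof.* *Lower bound.* Write $\hat T=T(\sigma)/g(\sigma)=J\otimes P+E$, with $\|E\|\le\delta$ and $\delta>0$. We show that $\rho_\beta\le(4+5\tau)\delta$. We may assume $\epsilon:=4\delta\le1$.

Let $\phi\in\mathcal C_\epsilon$, and let $\Phi_l$ and $L$ act identically on all channels. Since $\Phi_l$ commutes with $G$, taking its commutator with $(I+GfL)T=G$ gives

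$$[\hat T,\Phi_l]=-\tau\,\hat T[L,\Phi_l]\hat T.\tag{10}$$

Choose a unit vector $v$ with $\|Pv\|=1$. Apply (10) to $u=e\otimes v$ and stack the results over $l$.

On the left, the part coming from $J\otimes P$ has norm $\sqrt{\operatorname{Var}\phi}=1$. The part coming from $E$ has norm at most $2\delta/\epsilon=1/2$. On the right, $e^T[L,\Phi_l]e=0$, so

$$\hat T[L,\Phi_l]\hat Tu=E[L,\Phi_l]\hat Tu+(J\otimes P)[L,\Phi_l]Eu .$$

After stacking, the first term has norm at most $\delta(\|\nabla_\phi e\|+\delta\|\nabla_\phi\|)$. By skew-symmetry, the second has norm at most $\delta\|\nabla_\phi e\|$. With (5), we obtain

$$\frac12\le\tau\delta\big(2\|\nabla_\phi e\|+\delta\|\nabla_\phi\|\big)\le\frac94\,\tau\delta\max_{\|x-e\|\le\epsilon}\|\nabla_\phi x\|.$$

Hence $1/\beta_{4\delta}\le5\tau\delta$.

*Upper bound.* Again it suffices to consider $\epsilon\le1/10$. Apply Lemma 2 to $\mathcal F$, and stack the $\xi_i$ into one vector $\xi$. With $\mathbf L=L\otimes I_n$, define

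$$D_i=-\frac{(\mathbf L\xi)_i\,\xi_i^T}{\|\xi_i\|^2},\qquad\Pi_i=I-\frac{\xi_i\xi_i^T}{\|\xi_i\|^2},\qquad B=\mathbf L+\operatorname{diag}\{D_i\},\qquad\Pi=\operatorname{diag}\{\Pi_i\}.$$

Then $B\xi=\Pi\xi=0$. The kernel of $\Pi$ consists of the vectors $\Phi\xi$ with $\phi\in\mathbb R^n$, and

$$\|B\Phi\xi\|^2=\|[\mathbf L,\Phi]\xi\|^2=\mathcal F(X,\phi).$$

Put $\kappa=\beta_\epsilon/11$. By (6), the form $\|Bv\|^2-\kappa^2\|v\|^2$ is positive definite on $\xi^\perp\cap\ker\Pi$. By compactness of the unit sphere, adding a large multiple of $\|\Pi v\|^2$ makes it positive definite on $\xi^\perp$. Thus (9) holds for some $t$.

Choose the nodes

$$G_i^{-1}=g^{-1}\Sigma+\begin{bmatrix}D_i&-\kappa I\\t\Pi_i&D_i^T\end{bmatrix},\qquad\Sigma=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.$$

They are strictly proper. Order the coordinates so that the first $n$ channels of all nodes come first. Then

$$G^{-1}+L\otimes I_{2n}=\Sigma(g^{-1}I+W),\qquad T=(g^{-1}I+W)^{-1}\Sigma^T .$$

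By Lemma 3, $T$ is stable and lies within $110/\beta_\epsilon$ of $g\zeta\zeta^T\Sigma^T$. Let $\nu'=(\nu,0)$ and $P=\nu'(\Sigma\nu')^T$. Since $\|\xi-e\otimes\nu\|\le6\epsilon$,

$$\|T-gJ\otimes P\|_{\mathcal H_\infty}\le\frac{6\epsilon}{b_0}+\frac{110}{\beta_\epsilon}.\qquad∎$$

**Remark 3.** Few channels are needed when every node has at most $\Delta$ neighbors. Choose a coloring $\chi$ with $\Delta^2$ colors in which nodes with a common neighbor have different colors. For orthonormal $\nu_0,\dots,\nu_{\Delta^2}$, replace $\xi_j$ by $\tilde\xi_j=\|\xi_j\|(\nu_0+\epsilon\nu_{\chi(j)})$. Then $\|\tilde X-e\nu_0^T\|_F\le8\epsilon$, and Cauchy–Schwarz gives

$$\mathcal F(\tilde X,\phi)\ge\epsilon^2\sum_{i,j}w_{ij}^2\|\xi_j\|^2(\phi_i-\phi_j)^2\ge\frac{\epsilon^2}\Delta\mathcal F(X,\phi).$$

The same construction now uses $2\Delta^2+2$ channels and has incoherence at most $C\big(\epsilon+\sqrt\Delta/(\epsilon\beta_\epsilon)\big)$.

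## V. Coherence with Stable Nodes or Harmonic-Mean Dynamics

In Section II-A the two centers are unstable on their own for large $n$, and the coherent response is not the harmonic mean $\bar g=(\frac1n\sum_ig_i^{-1})^{-1}$. For regular nodes, neither feature can be avoided.

For $V\subset\{1,\dots,n\}$ with $|V|\ge2$, let

$$\lambda_2(L;V)=\min\Big\{\phi^TL\phi:\ \phi\in\mathbb R^n,\ \sum_{i\in V}\phi_i=0,\ \sum_{i\in V}\phi_i^2=1\Big\}.$$

This is the algebraic connectivity of the Kron reduction [14] of $L$ onto $V$. The next lemma, proved in Appendix B, bounds it by means of a weak Poincaré inequality in the sense of [15].

**Lemma 4.** Suppose that $0<t\le1/64$ and

$$\operatorname{Var}\phi\le t\Big(1+\frac1n\phi^TL\phi\Big)\qquad\text{for all }\phi\in[0,1]^n.\tag{11}$$

Then some $V$ has $|V|\ge(1-16t)n$ and $\lambda_2(L;V)\ge1/(512t)$.

**Theorem 3.** Let Assumption 1 hold, and consider two conditions on the nodes:

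(a) no $g_i$ has a pole in $(0,\infty)$, as is the case for stable or positive real nodes;

(b) $\bar g=g$.

1. Suppose that regular nodes satisfying (a) or (b) give a stable network with incoherence $\eta\le c$. Then some $V$ has $|V|\ge(1-C\eta)n$ and $\lambda_2(L;V)\ge c/\eta$.
2. Conversely, let $|V|=(1-\theta)n$ with $\theta\le1/4$. Then there are nodes, each a positive multiple of $g$, that satisfy both (a) and (b) and give a stable network with incoherence at most $C\big(\sqrt\theta+1/\lambda_2(L;V)\big)$.

*Proof.* 1) Take $M=D+\tau L$ and $\delta\le1$ from Lemma 1. Since $0\prec M^{-1}\preceq J+\delta I$, we have $M\succeq\delta^{-1}(I-J)$. That is,

$$\operatorname{Var}v\le\frac\delta n\,v^TMv\qquad\text{for all }v\in\mathbb R^n.\tag{12}$$

Let $\phi\in[0,1]^n$. Under (b), $\operatorname{tr}D=n$. Apply (12) to $(\cos\phi_i)_i$ and $(\sin\phi_i)_i$, and add. The map $u\mapsto(\cos u,\sin u)$ multiplies distances in $[0,1]$ by factors between $0.9$ and $1$. Hence

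$$\operatorname{Var}\phi\le2\delta\big(1+\tau\phi^TL\phi/n\big).$$

Under (a), $D\succ0$. The vector $h=M^{-1}\mathbf 1$ has $\|h-\mathbf 1\|\le\delta\sqrt n$ and $h^TMh\le2n$. Clip its entries to $[0,1]$ to obtain $z$, which satisfies the same two bounds. Put $v=\Phi z$. Then $|v_i|\le z_i$ and $|v_i-v_j|\le|\phi_i-\phi_j|+|z_i-z_j|$, so $v^TMv\le2\tau\phi^TL\phi+4n$. Also $\operatorname{Var}\phi\le2\operatorname{Var}v+2\delta^2$, and (12) bounds $\operatorname{Var}v$.

In both cases (11) holds with $t=10(1+\tau)\delta$. Lemma 4 completes this part.

2) If $\theta=0$, use identical nodes and (3). Otherwise set $g_i=g/\pi_i$, with $\pi_i=\theta^{-1/2}$ outside $V$ and $\pi_i=(1-\sqrt\theta)/(1-\theta)$ on $V$. Then $\sum_i\pi_i=n$, so (a) and (b) hold.

Let $\Theta=\operatorname{diag}\{\pi_i\}$. Choose a $\Theta$-orthonormal basis $q_1=e,q_2,\dots,q_n$ with $Lq_l=\mu_l\Theta q_l$. Then

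$$T-gJ=\sum_{l\ge2}\frac{q_lq_l^T}{g^{-1}+\mu_lf}.$$

This is stable, and $|g^{-1}+\mu_lf|\ge c(1+\mu_l)$ on $S$. The incoherence is therefore at most $C\|Q\|^2$, where $Q$ has columns $q_l/\sqrt{1+\mu_l}$ for $l\ge2$. Moreover, $\|Q\|^2$ is the maximum of $\|\phi\|^2$ subject to $\phi^T(\Theta+L)\phi=1$ and $\mathbf 1^T\Theta\phi=0$.

For such a $\phi$, let $\phi_*$ be its mean over $V$. The first constraint gives

$$\sum_{i\notin V}\phi_i^2\le\sqrt\theta,\qquad\sum_{i\in V}(\phi_i-\phi_*)^2\le\frac1{\lambda_2(L;V)}.$$

The second gives $(1-\sqrt\theta)n|\phi_*|=\theta^{-1/2}|\sum_{i\notin V}\phi_i|\le\theta^{1/4}\sqrt n$, so $n\phi_*^2\le4\sqrt\theta$. Hence $\|\phi\|^2\le5\sqrt\theta+1/\lambda_2(L;V)$. ∎

**Example 1.** A single irregular node defeats part 1 under (b). In Section II-A, attach two more leaves to one center with weight $k$, and lower that center's $d_i$ by $2k$. Give the new leaves the inverse transfer functions

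$$t(s+1)\qquad\text{and}\qquad(2-t)(s+1)-\textstyle\sum_id_i,$$

where the sum runs over the old nodes. The harmonic mean of all nodes is then exactly $g$.

The old block of $T^{-1}$ is unchanged. As $t\to\infty$, the two new diagonal entries tend to infinity uniformly on $\mathbb C_+$. By the block inversion formula, $T$ is stable for large $t$ and tends in $\mathcal H_\infty$ to the old transfer matrix padded with zeros. Padding $J$ in this way costs only $O(n^{-1/2})$. We thus obtain first-order nodes with $\|T-\bar gJ\|_{\mathcal H_\infty}\to0$ and $\lambda_2(L)\to0$. So the question of [1] has a negative answer even when the coherent response must be the harmonic mean.

## VI. Application: Coupling Thresholds of Sparse Networks

Let all edges have the same weight $k$. Write $\operatorname{Lip}\psi$ for the largest value of $\|\psi_i-\psi_j\|$ over edges, and define

$$R_\epsilon=\sup_{\psi\in\mathcal C_\epsilon}\frac1{\operatorname{Lip}\psi}.$$

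The number $R_0^2$ is the maximum variance of an embedding with edges of length at most one, as studied in [7]. For $\epsilon>0$, embeddings with extreme outliers are excluded. Since $\operatorname{Var}\psi=\frac1{2n^2}\sum_{i,j}\|\psi_i-\psi_j\|^2$, we have $R_\epsilon\le\mathrm{diam}/\sqrt2$, where $\mathrm{diam}$ is the diameter in hops.

**Theorem 4.** In the settings of Theorems 1 and 2, respectively, every connected graph with edge weights $k$ satisfies

$$\mathcal I_{\rm reg}\le C\Big(\frac{\mathrm{diam}^2}k\Big)^{1/3},\qquad\mathcal I_{\rm all}\le C\Big(\frac{\mathrm{diam}}k\Big)^{1/2}.$$

Along any sequence of such graphs with bounded degrees:

1. $\mathcal I_{\rm reg}\to0$ if and only if $k/R_\epsilon^2\to\infty$ for every fixed $\epsilon\in(0,1]$.
2. $\mathcal I_{\rm all}\to0$ if and only if $k/R_\epsilon\to\infty$ for every fixed $\epsilon\in(0,1]$. In that case a bounded number of channels suffices.

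*Proof.* Let $\Delta$ be the maximum degree. We show that

$$\frac{\epsilon^2k}{2R_\epsilon^2}\le\alpha_\epsilon\le\frac{2\Delta k}{R_\epsilon^2},\qquad\frac{\epsilon k}{R_\epsilon}\le\beta_\epsilon\le\frac{2\Delta k}{R_\epsilon}.\tag{13}$$

Take $\psi\in\mathcal C_\epsilon$ and an edge $\{i,j\}$ attaining $\operatorname{Lip}\psi$. Adding $\epsilon/\sqrt2$ to entries $i$ and $j$ of $e$ gives an $x$ with $\mathcal E(x,\psi)\ge\frac12k\epsilon^2(\operatorname{Lip}\psi)^2$. The $j$th column of $\nabla_\psi$ has norm at least $k\operatorname{Lip}\psi$. With (5), these facts give the lower bounds.

The upper bounds follow from $\|x\|\le2$ and

$$\mathcal E(x,\psi)\le\tfrac12k\Delta(\operatorname{Lip}\psi)^2\|x\|^2,\qquad\|\nabla_\psi x\|\le k\Delta\operatorname{Lip}\psi\,\|x\|.$$

The diameter estimates follow from (13) by optimizing $\epsilon$ in Theorems 1 and 2. By monotonicity in $\epsilon$, $\rho_\alpha\to0$ exactly when $\alpha_\epsilon\to\infty$ for every fixed $\epsilon>0$, and likewise for $\rho_\beta$. This gives the two equivalences. Remark 3 bounds the number of channels. ∎

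**Example 2.** Let $f=1$. For each family below, the least $\mathcal H_\infty$ incoherence tends to zero if and only if $k$ divided by the table entry tends to infinity.

| Graph | Individually stable regular nodes | Regular nodes | Arbitrary nodes |
|---|---|---|---|
| Complete binary tree | $n$ | $\log^2n$ | $\log n$ |
| Two equal-size bounded-degree expanders joined by an edge | $n$ | $\log^2n$ | $\log n$ |
| Grid of side $N$ in fixed dimension | $N^2$ | $N^2$ | $N$ |

In the first column, $\lambda_2(L)$ has order $k/n$, $k/n$ and $k/N^2$, so identical nodes suffice. For necessity, test (11) with the indicator of one side of a central edge, or with a grid coordinate divided by $N$.

For the other columns, each graph has two sets of at least $c_0n$ nodes at distance $\ell\ge c_0\,\mathrm{diam}$, with $c_0>0$ depending only on the family. The distance to the first set, truncated at $\ell$, is $1$-Lipschitz and has variance at least $c_0^2\ell^2$. Hence $R_\epsilon$ has the order of the diameter for $\epsilon\le c_0$, and Theorem 4 applies.

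## VII. Conclusions

The graph property that coherence requires depends on what the nodes are allowed to be. For individually stable regular nodes it is the algebraic connectivity, after eliminating a vanishing fraction of the nodes. If regular nodes may be unstable, it is $\alpha_\epsilon$. For arbitrary multichannel nodes under static coupling, it is $\beta_\epsilon$. The last two quantities determine the least incoherence on every connected undirected weighted graph, up to constant factors.

We have not determined the optimum for scalar nodes without the regularity condition. For $f=1$, Theorems 1 and 2 place it between $c\rho_\beta$ and $C\rho_\alpha$. Directed graphs and targets with several coherent groups also remain open.

## Appendix

### A. Proof of Lemma 3

Since $W\zeta=W^T\zeta=0$, it suffices to bound the resolvent on $\zeta^\perp$. Let $p=(v,w)$ with $v\perp\xi$, and let $(zI+W)p=u=(u_1,u_2)$. Put $\omega=\|u\|\|p\|$. The real part of $p^*u$ and the second block row give

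$$t\|\Pi v\|^2+\kappa\|w\|^2\le\omega,\qquad Bv=(z+\kappa)w-u_2.\tag{14}$$

If $|z|\le\kappa$, then $\|Bv\|^2\le8\kappa^2\|w\|^2+2\|u\|^2$. By (9) and (14),

$$\kappa^2\|p\|^2\le9\kappa\omega+2\|u\|^2,$$

so $\kappa\|p\|\le10\|u\|$.

If $|z|>\kappa$, multiply the first block row by $v^*$ and substitute for $Bv$. This gives

$$z\|v\|^2+\bar z\|w\|^2=v^*u_1+u_2^*w-t\|\Pi v\|^2-\kappa\|w\|^2 .$$

The right side has modulus at most $2\omega$, so $\|v\|^2\le\|w\|^2+2\omega/\kappa$. By (14), $\|p\|^2\le4\omega/\kappa$, and hence $\kappa\|p\|\le4\|u\|$. ∎

### B. Proof of Lemma 4

We use Cheeger's inequality [16, Ch. 13] in the following form. Let $K_{ij}=K_{ji}\ge0$ be weights on a set $V$ with row sums at most one, and write $K(U,U')=\sum_{i\in U,j\in U'}K_{ij}$. If $K(U,V\setminus U)\ge h|U|$ for all $U\subset V$ with $|U|\le|V|/2$, then

$$\sum_{i<j,\ i,j\in V}K_{ij}(\phi_i-\phi_j)^2\ge\frac{h^2}2\sum_{i\in V}\phi_i^2\qquad\text{whenever }\sum_{i\in V}\phi_i=0.\tag{15}$$

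The matrix $K=(I+tL)^{-1}$ is symmetric and stochastic. For a set $U$, let $\partial U=K(U,U^c)=\mathbf 1_U^T(I-K)\mathbf 1_U$ and $\phi=K\mathbf 1_U\in[0,1]^n$. Since $(I-K)^2+tKLK=I-K$, we have $\|\mathbf 1_U-\phi\|^2+t\phi^TL\phi=\partial U$. By (11),

$$\frac{|U||U^c|}n\le2\|\mathbf 1_U-\phi\|^2+2n\operatorname{Var}\phi\le2\,\partial U+2tn.$$

Call $U$ *weak* if $|U|\le3n/4$ and $\partial U\le|U|/16$. The last inequality shows that every weak set has $|U|\le16tn\le n/4$.

Following the usual way of extracting an expander, remove a largest weak set $U_0$, possibly empty, and let $V=U_0^c$. If $U\subset V$ is nonempty and $|U|\le|V|/2$, then $|U\cup U_0|\le3n/4$ and $U\cup U_0$ is not weak. Hence

$$K(U,V\setminus U)\ge\partial(U\cup U_0)-\partial U_0>|U|/16 .$$

So (15) holds with $h=1/16$. For any $\phi\in\mathbb R^n$, its left side is at most $\phi^T(I-K)\phi\le t\phi^TL\phi$. Therefore $\lambda_2(L;V)\ge1/(512t)$. ∎
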